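# A Short Proof of Convergence for the Bayesian Non-parametric Estimator of the Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Fazeli-Asl and Zhang (2023) for their Dirichlet process (DP) estimator of the Wasserstein distance. The proof consists of a variance bound for the mass of one set, followed by rounding to a grid. It treats the large-sample and strong-prior limits together, puts no restriction on the relative growth of the parameters, and gives convergence in mean. On a compact data space it applies to all distributions. On unbounded spaces it uses an integrability condition, and we show that the statement is false if this condition is dropped.

## 1. Introduction

Many generative models are trained by minimizing an estimate of the Wasserstein distance between real and generated data (Arjovsky et al., 2017). Fazeli-Asl and Zhang (2023) brought this approach into Bayesian non-parametric learning (BNPL), replacing the empirical data distribution by a finite approximation to a DP posterior. Their main theorem, in Section 3 of their paper, identifies two limits of the resulting estimator. With many observations it recovers the distance from the data distribution to the generator. With a strong prior it recovers the distance from the base measure to the generator.

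The difficulty is that the estimator is a maximum of randomly weighted sums over a family of discriminators, so the sums must converge uniformly. The original argument follows the individual weights and atoms, and it leaves uniformity unaddressed. Related results on Wasserstein posterior contraction achieve uniformity through several intermediate random measures.

We instead follow the total mass of each cell of a fixed grid. A variance calculation shows that each mass converges, and dominated convergence sums the errors over the cells. No Glivenko–Cantelli theorem, posterior consistency theorem, transport coupling or truncation is needed. The infinite-dimensional DP does not appear in the proof.

Section 2 gives the definitions and reviews earlier arguments. Section 3 contains the theorem and its whole proof, and Section 4 concludes. The appendix, which the proof does not use, derives accuracy and robustness guarantees and examines the integrability condition.

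## 2. Background Work

We first describe the estimator and then turn to previous work on its convergence.

### 2.1 Finite Approximation of the DP Posterior

Let $(\mathfrak X,\rho)$ be a separable metric space, such as $\mathbb R^d$ or a compact metric space. Let $X_1,\dots,X_n$ be i.i.d. from $F$, with empirical distribution $F_n$. Under the prior $DP(a,H)$ of Ferguson (1973), the posterior has parameters

$$\alpha=a+n,\qquad H^*=\frac{aH+nF_n}{\alpha}.$$

Ishwaran and Zarepour (2002) studied the finite approximation

$$F^{\mathrm{pos}}_N=\sum_{i=1}^N J_i\,\delta_{X_i^{\mathrm{pos}}},\qquad (J_1,\dots,J_N)\sim\mathrm{Dir}\Big(\frac\alpha N,\dots,\frac\alpha N\Big).$$

Given the data, the atoms $X_i^{\mathrm{pos}}$ are i.i.d. from $H^*$. The weights are independent of the data and the atoms. We write $G_N$ for the empirical distribution of $N$ independent draws from a fixed distribution $G$.

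### 2.2 Wasserstein Distance over a Discriminator Family

For a fixed nonempty family $\{D_\theta\}_{\theta\in\Theta}$ of real 1-Lipschitz functions on $\mathfrak X$, put

$$\mathrm W(P,Q)=\sup_{\theta\in\Theta}\int D_\theta\,d(P-Q),\qquad \|P-Q\|=\sup_{\theta\in\Theta}\Big|\int D_\theta\,d(P-Q)\Big|.$$

The estimator of Fazeli-Asl and Zhang is $\mathrm W(F_N^{\mathrm{pos}},G_N)$, with neural networks $D_\theta$ and a compact parameter set $\Theta$. We need neither restriction. In particular, the family of all 1-Lipschitz functions gives the usual Wasserstein distance.

Constants cancel in these integrals, so we fix $x_0\in\mathfrak X$ and normalize $D_\theta(x_0)=0$. The envelope

$$M(x)=\sup_{\theta\in\Theta}|D_\theta(x)|\le\rho(x,x_0)$$

is then 1-Lipschitz. We work under the condition

$$\int M\,d(F+G+H)<\infty. \tag{1}$$

Fazeli-Asl and Zhang (2023, Appendix A.2) define the Wasserstein distance on a compact metric space, and **there (1) holds for all $F$, $G$ and $H$**. On $\mathbb R^d$, it holds for all distributions if the discriminators are uniformly bounded. It also holds for every family if the distributions have finite first moments, which includes a Gaussian $H$. Appendix B shows that it cannot simply be omitted.

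All the suprema below are measurable. Indeed, the discriminators are determined by their values on a countable dense set, so they have a countable subfamily that is dense for pointwise convergence. By dominated convergence, this subfamily gives the same suprema.

### 2.3 Earlier Convergence Arguments

Fazeli-Asl and Zhang (2023) take $N>n$ and use Chebyshev's inequality and the Borel–Cantelli lemma to replace each $J_i$ by $1/N$. They then invoke the Glivenko–Cantelli theorem, the strong law of large numbers, and the continuous mapping theorem twice. Two steps need further argument. First, the errors in the weights accumulate: when $N=\alpha$, one has $E\sum_i|J_i-1/N|=2(1-1/N)^N\to2/e$. Second, convergence for each $\theta$ does not imply convergence of the maximum, as Example 5 shows.

Camerlenghi et al. (2022) give the closest argument to ours. They obtain Wasserstein contraction rates for exact posteriors on totally bounded spaces, using a finite partition and the posterior means and variances of its cell masses. Their proof has a five-term decomposition, and it takes a continuity property of the posterior and a mean Glivenko–Cantelli rate as inputs. Passeggeri et al. (2026) also study posterior consistency in Wasserstein distance. Passing from an exact posterior to $F_N^{\mathrm{pos}}$ adds an approximation error, of the kind investigated by Catalano and Lavenant (2024).

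Our ingredients are classical. Discretization underlies the Banach space law of large numbers of Mourier (1953) and the uniform convergence results of Ranga Rao (1962) and Dudley (1969). The second moment of the Dirichlet weights also appears in the maximum mean discrepancy bounds of Fazeli-Asl et al. (2024). Our contribution is to apply these two devices directly to $F_N^{\mathrm{pos}}$, where a single dominating measure makes the other steps unnecessary.

## 3. Convergence of the Stochastic Representation

The following theorem contains both limits of Fazeli-Asl and Zhang.

**Theorem 1.** *Under (1), the following hold in $L^1$, and hence in probability:*

*i.* $\mathrm W(F_N^{\mathrm{pos}},G_N)\to\mathrm W(F,G)$ *as $N,n\to\infty$, with $a$ fixed.*

*ii.* $\mathrm W(F_N^{\mathrm{pos}},G_N)\to\mathrm W(H,G)$ *as $N,a\to\infty$, with $n$ fixed.*

**Proof.** Let $\mu=F$ in case (i) and $\mu=H$ in case (ii). Since

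$$|\mathrm W(F_N^{\mathrm{pos}},G_N)-\mathrm W(\mu,G)|\le\|F_N^{\mathrm{pos}}-\mu\|+\|G_N-G\|,$$

it suffices to show that

$$E\|P-Q\|\to0\quad\text{for }(P,Q)=(F_N^{\mathrm{pos}},\mu)\text{ and }(P,Q)=(G_N,G). \tag{2}$$

*One set.* Fix a Borel set $A$. Given the data and the weights, the variables $\mathbf 1_A(X_i^{\mathrm{pos}})-H^*(A)$ are independent, centered and bounded by 1. Therefore

$$E\big(F_N^{\mathrm{pos}}(A)-H^*(A)\big)^2\le\sum_{i=1}^NEJ_i^2=\frac{\alpha/N+1}{\alpha+1}\le\frac1N+\frac1\alpha. \tag{3}$$

The binomial variance gives $E|G_N(A)-G(A)|\le N^{-1/2}$ and $E|H^*(A)-F(A)|\le a/\alpha+n^{-1/2}$. Also, $|H^*(A)-H(A)|\le n/\alpha$. So for both pairs in (2),

$$e(A):=E|P(A)-Q(A)|\to0.$$

Put $\nu=F+G+H$. Both $EP(A)$ and $Q(A)$ are convex combinations of $F(A)$, $G(A)$ and $H(A)$, so $e(A)\le2\nu(A)$.

*Rounding.* Fix $\varepsilon>0$. Partition $\mathfrak X$ into countably many nonempty Borel cells $A_j$ of diameter at most $\varepsilon$ (in $\mathbb R^d$, a grid of cubes), and pick $x_j\in A_j$. Moving every point of $A_j$ to $x_j$ changes each $D_\theta$ by at most $\varepsilon$, and $|D_\theta(x_j)|\le M(x_j)$. Hence

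$$E\|P-Q\|\le2\varepsilon+\sum_jM(x_j)\,e(A_j).$$

The $j$th term tends to zero and is at most $2M(x_j)\nu(A_j)$. These bounds sum to at most $2\int(M+\varepsilon)\,d\nu<\infty$, so the series tends to zero by dominated convergence. As $\varepsilon$ is arbitrary, (2) follows. ∎

The estimator therefore detects equality of distributions whenever the discriminators do.

**Corollary 2.** *Assume (1), and suppose that $\mathrm W(F,G)=0$ implies $F=G$, as it does for the family of all 1-Lipschitz functions. Then $\mathrm W(F_N^{\mathrm{pos}},G_N)\to0$ in probability as $N,n\to\infty$ if and only if $F=G$.*

**Proof.** The limit is $\mathrm W(F,G)$ by Theorem 1, and $\mathrm W(F,F)=0$. ∎

The proof also covers the other readings of the sampling model.

- **Fixed data.** Part (ii) holds conditionally on any data set, with $F_n$ in place of $F$ in $\nu$. Convergence in probability in (ii) therefore needs no condition on $F$.
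- **Random $F$.** Suppose that $F\sim DP(a,H)$ and $\int M\,d(G+H)<\infty$. Then $E\int M\,dF=\int M\,dH<\infty$, so (i) holds conditionally on almost every $F$. In (ii), each atom has marginal law $H$, and the proof runs with $\nu=G+H$.
- **Random $N$.** Suppose that $N$ is selected first, and the weights, atoms and generated sample are then drawn afresh, as in Algorithm 2 of Fazeli-Asl and Zhang (2023). The bounds $1/N$ and $N^{-1/2}$ are replaced by their expectations, so it is enough that $N\to\infty$ in probability.

## 4. Conclusion

Both limits of the DP estimator follow from the variance bound (3) and rounding to a grid. The argument is qualitative, and we claim no rate. Since it uses the law of the weights only through $E\sum_iJ_i^2\to0$, it also applies to other probability weights that have this property and are independent of the data and the atoms.

## Appendix A. Additional Theoretical Results

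Let $k$ be a continuous positive-definite kernel with $|k|\le K$ and reproducing kernel Hilbert space $\mathcal H_k$. Define

$$\mathrm{MMD}(P,Q)=\sup_{\|h\|_{\mathcal H_k}\le1}\int h\,d(P-Q),\qquad \mathrm{WMMD}=\mathrm W+\mathrm{MMD}.$$

Let $\{G_\omega\}$ be the generator distributions, and assume that $M$ is integrable under $F$, $H$ and each $G_\omega$. As in the proofs of Fazeli-Asl and Zhang (2023, Appendix B), the trained parameter $\omega^\star$ is taken to be an exact minimizer of $\mathrm{WMMD}(F_N^{\mathrm{pos}},G_\omega)$. We assume that it is chosen measurably.

### A.1 Accuracy of the Trained Generator

**Theorem 3.** *As $N,n\to\infty$,*

$$E\,\mathrm{WMMD}(F,G_{\omega^\star})\to\inf_\omega\mathrm{WMMD}(F,G_\omega).$$

*In particular, the limit is zero in the well-specified case, where the infimum vanishes.*

**Proof.** WMMD is the functional $\mathrm W$ for the family $\{D_\theta+h-h(x_0):\theta\in\Theta,\ \|h\|_{\mathcal H_k}\le1\}$, whose envelope is at most $M+2\sqrt K$. These functions are 1-Lipschitz for the metric $\rho(x,y)+\|k(x,\cdot)-k(y,\cdot)\|_{\mathcal H_k}$, which has the same topology as $\rho$.

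Let $\eta$ denote $\|F_N^{\mathrm{pos}}-F\|$ for this family. Then $E\eta\to0$ by (2). Replacing $F$ by $F_N^{\mathrm{pos}}$ changes the objective by at most $\eta$ at every $\omega$, so

$$0\le\mathrm{WMMD}(F,G_{\omega^\star})-\inf_\omega\mathrm{WMMD}(F,G_\omega)\le2\eta.\qquad∎$$

### A.2 Robustness to Outliers

**Theorem 4.** *In the well-specified case, let $F=(1-\tau)F_0+\tau Q$ with $0<\tau<1$ and $\mathrm W(F_0,Q)=c$. Then*

$$\limsup_{N,n\to\infty}E\,\mathrm{WMMD}(F_0,G_{\omega^\star})\le(2\sqrt K+c)\,\tau.$$

**Proof.** Since $F_0-F=\tau(F_0-Q)$ and suprema are subadditive,

$$\mathrm{WMMD}(F_0,G_{\omega^\star})\le\tau\,\mathrm{WMMD}(F_0,Q)+\mathrm{WMMD}(F,G_{\omega^\star}).$$

Now use $\mathrm{MMD}\le2\sqrt K$ and Theorem 3. ∎

The constant $2+c$ stated by Fazeli-Asl and Zhang corresponds to the normalization $K=1$.

## Appendix B. Assessing the Integrability Condition

On an unbounded space, it is not enough for every discriminator to be integrable and for $\mathrm W(F,G)$ to be finite.

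**Example 5.** Let $\theta_j=4^{-j}$ and $\Theta=\{0\}\cup\{\theta_j:j\ge1\}$, a compact set. For $\xi\in\mathbb R^3$, put

$$D_\theta(\xi)=-\max\big\{\xi_3,\ \min(\xi_2\cos\theta-\xi_1\sin\theta,\ \xi_1\sin4\theta-\xi_2\cos4\theta)\big\}.$$

These are 1-Lipschitz ReLU networks, continuous in $\theta$. Let $F=H=\delta_0$, so that $F_N^{\mathrm{pos}}=\delta_0$. Let $G$ give mass $1/(j(j+1))$ to

$$z_j=r_j(\cos2\theta_j,\ \sin2\theta_j,\ 0),\qquad r_j=j/\sin\theta_j.$$

At $z_j$, the two entries of the minimum are $r_j\sin(2\theta_j-\theta)$ and $r_j\sin(4\theta-2\theta_j)$. Their minimum is $j$ when $\theta=\theta_j$, and it is negative for every other $\theta\in\Theta$. Thus $D_\theta(z_j)=-j\,\mathbf 1\{\theta=\theta_j\}$, and

$$\mathrm W(\delta_0,G)=\max_{j\ge1}\frac1{j+1}=\frac12.$$

However, with probability $1-(1-1/N)^N\ge1-1/e$, the sample from $G$ contains some $z_j$ with $j\ge N$. On this event $\mathrm W(\delta_0,G_N)\ge1$. Both conclusions of Theorem 1 therefore fail, although the sample mean of each $D_\theta$ converges.

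In part (i), the condition on $H$ can be weakened to a logarithmic moment, and in general no further. This is the condition of Feigin and Tweedie (1989) for the mean of a DP to be finite. The proof uses the gamma Laplace transform, a standard tool for such means (see James, 2005).

**Proposition 6.** *If $\int M\,d(F+G)<\infty$ and $\int\log(1+M)\,dH<\infty$, then Theorem 1(i) holds in probability. Conversely, take the single discriminator $D(x)=x$ on $\mathbb R$ and $F=G=\delta_0$. Then convergence in probability in (i) fails for every $H$ on $[0,\infty)$ with $\int\log(1+x)\,dH=\infty$.*

**Proof.** Generate the $i$th atom using $B_i\sim\mathrm{Bernoulli}(a/\alpha)$: take $V_i\sim H$ if $B_i=1$, and a draw from $F_n$ otherwise. Moving the atoms with $B_i=1$ to $x_0$ gives the estimator with base measure $\delta_{x_0}$, to which Theorem 1 applies. This move changes the estimator by at most

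$$R=\sum_iJ_iB_iM(V_i).$$

Write $J_i=\Gamma_i/S$, where the $\Gamma_i$ are independent $\mathrm{Gamma}(\alpha/N,1)$ variables with sum $S$. Then $S/\alpha\to1$ in probability. With $u=\log(1+M/\alpha)$, independence gives

$$Ee^{-RS/\alpha}=\Big(1-\frac bN\Big)^N,\qquad b=\frac{aN}{\alpha}\int\big(1-e^{-\alpha u/N}\big)\,dH.$$

If the logarithmic moment is finite, then $b\le a\int u\,dH\to0$ by dominated convergence. So $Ee^{-RS/\alpha}\ge1-b\to1$, and $R\to0$ in probability.

In the converse setting, take $x_0=0$. The estimator equals $R$, while $\mathrm W(F,G)=0$. For each fixed $n$ we have $\int u\,dH=\infty$, so Fatou's lemma gives $b\to\infty$ as $N\to\infty$. Choose $N=N(n)\ge n$ with $b\ge n$. Along this sequence $Ee^{-RS/\alpha}\le e^{-n}$, so $R\to\infty$ in probability. ∎
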